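# Interpolative construction of the quantum Fourier transform as a nearest-neighbor circuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** With its output digits in reversed order, the $n$-qubit quantum Fourier transform (QFT) is close to a matrix product operator (MPO) of very small bond dimension [1, 2]. That MPO is not unitary. We ask whether a unitary circuit on the same chain can use its bonds as sparingly. Allowing arbitrary gates on neighboring pairs of qubits, we implement this QFT to operator-norm error $\varepsilon$ with $O(\log\log(n/\varepsilon))$ gates on each bond and $O(\log\log(n/\varepsilon))$ ancillas in total. The resulting gate count matches a lower bound of Dong and Fan, which had been attained only with postselection. A second construction uses no ancillas and $O((\log\log(n/\varepsilon))^2)$ gates on each bond. The best previous deterministic circuits on a line, with or without ancillas, use $O(\log(n/\varepsilon))$ gates per qubit.

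## 1 Introduction

When its input and output digits are listed in opposite orders, the QFT generates little entanglement across any bond of the qubit chain [2]. Chen and Lindsey [1] used Chebyshev interpolation to turn this fact into an explicit MPO, whose error decays faster than exponentially in the bond dimension. They also identified Coppersmith's approximate QFT (AQFT) [3] with piecewise constant interpolation. The AQFT is a far larger MPO, but it is a circuit, and they asked whether other interpolation schemes lead to better circuits.

For gates between arbitrary pairs of qubits, better circuits have been found by other means. Fast multiplication reduces the gate count [4, 5], and with measurements and feedforward, $O(n)$ operations suffice at inverse-polynomial error [6]. These constructions rely on long-range gates.

The MPO suggests a different question. Its bond index fits in about $\log\log(n/\varepsilon)$ qubits. *Is there a unitary circuit on the chain that applies only this many gates across each bond, and uses only this much workspace? What if there is no workspace at all?*

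On a line, the exact QFT takes $O(n^2)$ gates [7] and the AQFT takes $O(n\log(n/\varepsilon))$. Later constructions reduce the depth but keep this order of gate count [8, 9]. General methods for compiling MPOs [10, 11] spend a number of gates per site that is polynomial in the bond dimension, where we need a logarithm.

The closest work is that of Dong and Fan [12]. They prove that $\Omega(n\min\{n,\log\log(n/\varepsilon)\})$ gates are necessary on a line. They attain this count with a postselected circuit, derived from a sum over a complex grid, whose guaranteed success probability is $e^{-O(n)}$. Without postselection, their Corollary 1.5 leaves the cost between $n\log\log n$ and $n\log n$.

In this paper we close that gap. We give a unitary nearest-neighbor circuit with $O(n\log\log(n/\varepsilon))$ gates and $O(\log\log(n/\varepsilon))$ ancillas. It also starts from a sum over a complex grid, and we claim no priority for that idea. What is new is a tensor core that can be applied with success amplitude close to one, using few gates and one small moving register.

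We then remove the ancillas, at the price of another factor of $\log\log(n/\varepsilon)$. We do not know whether this factor is necessary. Throughout, the digit order is that of [1] and any two-qubit unitary counts as one gate. We make no claim about discrete gate sets, and our constants are large.

Section 2 fixes notation and recalls standard tools. Section 3 constructs the core, and Section 4 bounds the error of the resulting MPO. Section 5 turns this MPO into a circuit. Section 6 gives the construction without ancillas. Section 7 shows that no adjustment of the dyadic phases of the AQFT can achieve these results.

## 2 Preliminaries

### 2.1 The transform

For $\sigma,\tau\in\{0,1\}^n$, define the ***QFT*** by
$$\langle\sigma|U_n|\tau\rangle=2^{-n/2}e^{-\pi i\sum_{k,l=1}^n2^{l-k}\sigma_k\tau_l}.$$
For a basis string $d$, put $x_{>m}=\sum_{k>m}2^{m-k}d_k$ and $y_{\le m}=\sum_{l\le m}2^{l-m-1}d_l$. Both lie in $[0,1)$. We identify functions of $d$ with diagonal operators. Splitting the exponent at site $m$, as in [1, Section 3], gives
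$$U_n=(U_m\otimes I)\,e^{-2\pi ix_{>m}y_{\le m}}\,(I\otimes U_{n-m}).\tag{2.1}$$
We call the middle factor a ***twiddle***.

Divide the chain into blocks $1,\dots,J$ of width $w$, the last possibly shorter, and let $\lambda=2^{-w}$. If block $j$ holds the bits $d_1,d_2,\dots$, put
$$s_j=\sum_k2^{-k}d_k,\qquad t_j=\sum_l2^{l-w-1}d_l.$$
Define $x_J=0$ and $x_j=s_{j+1}+\lambda x_{j+1}$, so that $x_j=x_{>jw}$. Writing $U^{(j)}$ for the QFT of block $j$, we obtain from (2.1)
$$U_n=U^{(1)}e^{-2\pi it_1x_1}\,U^{(2)}\cdots e^{-2\pi it_{J-1}x_{J-1}}\,U^{(J)}.\tag{2.2}$$
Replacing every $x_j$ by $s_{j+1}$ changes this product by at most $2\pi J2^{-w}$ in operator norm. We call the result the ***truncation of width $w$***.

### 2.2 Circuits

A ***gate*** is a unitary on two neighboring qubits. Ancillas start in $|0\rangle$ at the right end of the chain. A circuit $W$ ***implements $U$ with error $\varepsilon$*** if
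$$\|W(\psi\otimes|0\rangle)-U\psi\otimes|0\rangle\|\le\varepsilon$$
for all unit vectors $\psi$. Errors add under composition, and $W^\dagger$ implements $U^\dagger$ with the same error.

A ***pass*** visits the positions of an interval in order, from either end, and at each position applies a unitary on $O(1)$ nearby qubits. It places $O(1)$ gates on each bond, and it can carry $O(1)$ qubits along by swaps. We use the following facts.

- Adding a control to a circuit multiplies the number of passes by $O(1)$, because the control can be carried along.
- On $k$ qubits, $O(k)$ passes suffice for any permutation, for the textbook circuit of $U_k$, or for any circuit of $O(k)$ long-range gates.
- A ***zero test*** flips a target qubit unless $k$ given qubits are all zero. It takes $O(k)$ long-range gates and one spare qubit in an arbitrary state [13].
- If each tested qubit has a dedicated scratch ancilla beside it, a zero test takes $O(1)$ passes: compute a running OR, copy it, and uncompute. The scratch is restored exactly.

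A circuit $V$ ***encodes $B$ with factor $\alpha$*** if $\langle0|V|0\rangle=B/\alpha$, where the bra and ket refer to the ancillas. Encodings can be added or subtracted using one control ancilla, and their factors add [14]. They can be multiplied, and their factors multiply.

Successive terms of a product may share ancillas, provided that a zero test of those ancillas is recorded on a fresh ***flag*** ancilla after each term. Projecting the flags onto zero then inserts the required projectors.

We also need the robust form of oblivious amplitude amplification [15, 14].

**Lemma 1.** *Let $\Pi$ and $\Pi'$ each project some set of qubits onto zero. Suppose that $\Pi'V\Pi=B/\alpha$ for a known $\alpha=O(1)$. Suppose also that $\|B-U\|\le\eta\le1$, where $U$ maps the range of $\Pi$ isometrically into that of $\Pi'$. Then $O(1)$ uses of $V$, $V^\dagger$, zero tests and one-qubit gates, with $O(1)$ more ancillas, implement $U$ on the range of $\Pi$ with error $O(\sqrt\eta)$.*

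*Proof.* Rotate one more ancilla and include it in both projectors, so as to increase $\alpha$ to $1/\sin(\pi/(4k+2))$ for some $k=O(1)$. Let
$$W=[-V(I-2\Pi)V^\dagger(I-2\Pi')]^kV.$$
Then $\Pi'W\Pi$ is obtained from $B/\alpha$ by replacing each singular value $\sin\theta$ with $\sin((2k+1)\theta)$ [14]. This is a fixed polynomial in $B$ and $B^\dagger$ that equals $U$ when $B=U$. Hence $\Pi'W\Pi=U+O(\eta)$, and $\|W\psi-U\psi\|^2=2-2\operatorname{Re}\langle U\psi,W\psi\rangle=O(\eta)$. ∎

Finally, we fix a sufficiently large even integer $q$ and put $M=2^q$. Eventually $M$ will be of order $\log(n/\varepsilon)$. A quantity is ***negligible*** if it is at most $Ce^{-cM}$ for absolute constants $C,c>0$, and $B\approx B'$ means that $\|B-B'\|$ is negligible. Negligibility is preserved by square roots and by multiplication with fixed powers of $M$. Signed integers are stored in two's complement.

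## 3 Interpolation on a Gaussian grid

The cores of [1] are built from Chebyshev cardinal functions. We want instead functions that are exponentials of quadratic polynomials in binary digits, since these factor into two-qubit terms. The reproducing formula of Bargmann space [16] provides them. Let
$$\Gamma=\{k/\sqrt M:\ k\in\mathbb Z,\ -M/2\le k<M/2\},$$
and let $\rho(\zeta)\propto e^{-|\zeta|^2}$ be a probability distribution on $\Gamma+i\Gamma$. Our scheme replaces $f(a)$ by $\sum_\zeta\rho(\zeta)e^{a\bar\zeta}f(\zeta)$. It is not exact at the nodes, but it is accurate on exponentials.

**Lemma 2.** *Uniformly over complex $a,b$ with $|a|,|b|\le1$,*
$$\sum_\zeta\rho(\zeta)e^{a\bar\zeta+b\zeta}=e^{ab}+O(e^{-M/8}).$$

*Proof.* For $|\beta|\le2$, put $\Theta(\beta)=(\pi M)^{-1/2}\sum_{\xi\in\Gamma}e^{-\xi^2+\beta\xi}$. The points of $\mathbb Z/\sqrt M$ outside $\Gamma$ satisfy $|\xi|\ge\sqrt M/2\ge4$, so their summands have modulus at most $e^{-\xi^2/2}$. Including them changes $\Theta$ by $O(e^{-M/8})$. By Poisson summation, the completed expression equals
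$$\sum_{k\in\mathbb Z}e^{(\beta-2\pi ik\sqrt M)^2/4}=e^{\beta^2/4}+O(e^{-M}).$$
The sum in the lemma is $\Theta(a+b)\,\Theta(i(b-a))/\Theta(0)^2$, and $(a+b)^2-(b-a)^2=4ab$. ∎

Now take blocks of width $w=4q$, so that $\lambda=M^{-4}$, and put $\kappa=\sqrt\lambda=M^{-2}$. The bond index $\zeta$ occupies $2q$ qubits. We represent a number $x\in[0,1]$ by the bond vector
$$|v_x\rangle=\sum_\zeta\sqrt{\rho(\zeta)}\,e^{\kappa x\bar\zeta}|\zeta\rangle,$$
and we write $|G\rangle=|v_0\rangle$, which is a unit vector. For $s,t\in[0,1]$, define the core by
$$\langle\zeta'|A(s,t)|\zeta\rangle=\sqrt{\rho(\zeta')\rho(\zeta)}\;e^{E},\qquad E=(\kappa s+\lambda\zeta)\bar\zeta'-2\pi it(s+\kappa\zeta).\tag{3.1}$$
Lemma 2, with $a=\kappa x$ and $b=\lambda\bar\zeta'-2\pi i\kappa t$, gives
$$\langle\zeta'|A(s,t)|v_x\rangle=\sqrt{\rho(\zeta')}\,e^{\kappa s\bar\zeta'-2\pi its}\left(e^{\kappa\lambda x\bar\zeta'-2\pi i\lambda tx}+O(e^{-M/8})\right).$$
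Since $|\kappa s\bar\zeta'|\le1$, it follows that
$$A(s,t)|v_x\rangle\approx e^{-2\pi it(s+\lambda x)}|v_{s+\lambda x}\rangle.\tag{3.2}$$
Thus $A_j:=A(s_{j+1},t_j)$ updates $x_{j+1}$ to $x_j$ and applies the $j$-th phase in (2.2).

The purpose of $\kappa$ is to make the real part of $E$ small. For a polynomial in bits, let $\nu(E)$ be the sum of $\max\{\operatorname{Re}c,0\}$ over its coefficients $c$.

The exponent $E_j$ of $A_j$ is quadratic in the $O(q)$ bits of $s_{j+1},t_j,\zeta,\zeta'$. The absolute values of the coefficients sum to at most $1$ for each of $s_{j+1},t_j$, and to at most $2\sqrt M$ for each of $\zeta,\zeta'$. The term $-2\pi its$ is purely imaginary. Therefore
$$\nu(E_j)\le2\kappa\sqrt M+4\lambda M+4\pi\kappa\sqrt M\le15M^{-3/2}.\tag{3.3}$$

## 4 Error bound

We will use the core only on chains of length at most $M$. On such a chain, (3.3) gives $\prod_je^{\nu(E_j)}=O(1)$, and errors cannot grow by more than a constant factor.

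**Proposition 3.** *For a chain of $\ell\le M$ qubits, divided into blocks of width $4q$,*
$$\langle G|\,U^{(1)}A_1U^{(2)}\cdots A_{J-1}U^{(J)}\,|G\rangle\approx U_\ell\tag{4.1}$$
*in operator norm.*

*Proof.* Bounding the norm of (3.1) by its Frobenius norm shows that $\|A_j\|\le e^{\nu(E_j)}$. Define $Y_j|d\rangle=|d\rangle|v_{x_j(d)}\rangle$. Both $A_j$ and $Y_j$ are block diagonal in $d$, so (3.2) gives
$$\|A_jY_{j+1}-Y_je^{-2\pi it_jx_j}\|\le\delta$$
with $\delta$ negligible. Moreover $U^{(j)}Y_j=Y_jU^{(j)}$, because $x_j$ involves only the blocks after $j$.

Let $P_j=U^{(j)}A_j\cdots A_{J-1}U^{(J)}|G\rangle$, and let $Q_j$ be the part of (2.2) from $U^{(j)}$ to $U^{(J)}$. The errors $e_j=\|P_j-Y_jQ_j\|$ satisfy
$$e_J=0,\qquad e_j\le e^{\nu(E_j)}e_{j+1}+\delta.$$
Hence $e_1=O(J\delta)$. Lemma 2 with $b=0$ gives $\langle G|Y_1\approx I$, and so $\langle G|P_1\approx Q_1=U_\ell$. ∎

## 5 Construction of the circuit

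The core is an $M^2\times M^2$ matrix, but we can afford only $O(q)$ passes for it. We treat the two factors of (3.1) separately.

**Lemma 4.** *Let $E=\sum_{i\le j}c_{ij}d_id_j$ be a complex quadratic polynomial in $k$ bits. Then $e^E$ can be encoded with factor $e^{\nu(E)}$, using $O(k)$ ancillas and $O(k)$ passes.*

*Proof.* Place a work ancilla and a scratch ancilla beside each bit. The operator $\exp(c_{ij}d_id_j-\max\{\operatorname{Re}c_{ij},0\})$ is a diagonal contraction. It is therefore encoded with factor one by a unitary on $d_i$, $d_j$ and the $j$-th work ancilla.

For fixed $i$, apply these unitaries for all $j\ge i$ by carrying $d_i$ along the interval and back. Then record a zero test of the work ancillas on a fresh flag. This takes $O(1)$ passes for each of the $k$ values of $i$. ∎

For the Gaussian weights we expand the square in binary digits, following Kuklinski et al. [17].

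**Lemma 5.** *The unit vector $|g\rangle\propto\sum_{-M/2\le k<M/2}e^{-k^2/(2M)}|k\rangle$ can be prepared exactly with $O(q)$ passes and $O(q)$ ancillas, which are returned to zero. The same holds for $|G\rangle=|g\rangle\otimes|g\rangle$.*

*Proof.* Represent $k$ by a sign bit $d_0$ and a number $u=\sum_{i=1}^{q-1}2^{i-1}d_i$, with $k=u$ if $d_0=0$ and $k=-1-u$ otherwise. One pass of CNOTs converts this to two's complement. We have $|k|=\sum_ic_id_i$, where $(c_i)=(1,1,2,\dots,2^{q-2})$.

Prepare the product state $\mathcal N^{-1/2}\bigotimes_i(|0\rangle+e^{-c_i^2/(2M)}|1\rangle)$. Exactly $q/2+1$ of the $c_i$ are smaller than $\sqrt M$, so
$$\mathcal N\le2^{q/2+1}\prod_{j\ge0}(1+e^{-4^j})\le3\sqrt M.$$
Apply Lemma 4 to $E=-\sum_{i<j}c_ic_jd_id_j/M$, for which $\nu(E)=0$. The component with zero ancillas is $\mathcal N^{-1/2}\sum_ke^{-k^2/(2M)}|k\rangle$. The terms with $|k|\le\sqrt M/2$ show that its squared norm is at least $e^{-1/4}/3$. Lemma 1 now applies with $\eta=0$. ∎

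**Proposition 6.** *For $\ell\le M$, the transform $U_\ell$ can be implemented with negligible error, $O(q)$ ancillas and $O(q)$ gates on each bond.*

*Proof.* Keep a bond register and a spare register of $2q$ qubits each. The following sequence encodes $A_j$ with factor $e^{\nu(E_j)}$, when each operation has its own work ancillas.

1. Prepare $|G\rangle$ in the spare register.
2. Apply the encoding of $e^{E_j}$ from Lemma 4, reading $\zeta$ from the bond register and $\zeta'$ from the spare register.
3. Apply the inverse of the preparation circuit to the bond register.
4. Exchange the two registers.

We reuse the spare register and the work ancillas for every $j$. One flag for each $j$ would take too much space, so we use a counter, as in [18]. After each core, increment a $q$-bit counter unless the spare register and the work ancillas are all zero. This takes $O(q)$ passes with dedicated scratch. There are fewer than $M$ cores, so the counter ends at zero exactly when it was never incremented.

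Interleave these steps with the exact block transforms $U^{(j)}$. Prepare $|G\rangle$ in the bond register at the start, and apply the inverse preparation at the end. This encodes the left side of (4.1) with factor $\prod_je^{\nu(E_j)}=O(1)$.

The ancillas travel from right to left as a contiguous group. Step $j$, including the move past one block, consists of $O(q)$ passes over $O(q)$ positions. Each bond takes part in $O(1)$ steps, and returning the group takes $O(q)$ more passes. Proposition 3 and Lemma 1 complete the proof. ∎

It remains to assemble a long transform from short ones. We use overlapping transforms, a device that also appears in [9].

**Theorem 7.** *Let $n\ge2$, $0<\varepsilon\le1/2$ and $h=\log_2\log_2(n/\varepsilon)$. There is a unitary nearest-neighbor circuit that implements $U_n$ with error $\varepsilon$, using $O(h)$ ancillas and $O(h)$ gates on each bond. It has $O(n\min\{n,h\})$ gates in total.*

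*Proof.* If $n\le h$, use the exact circuit. Otherwise take the truncation of width $M/2$. Let $U^{(j,j+1)}$ be the QFT on two consecutive blocks of this width. By (2.1),
$$U^{(j)}e^{-2\pi it_js_{j+1}}=U^{(j,j+1)}\,(U^{(j+1)})^\dagger.$$
The truncation is therefore a product of at most $2n$ QFTs and inverse QFTs, each on at most $M$ consecutive qubits. They act in order from right to left.

Implement each by Proposition 6, moving the ancillas along and returning them at the end. Every bond takes part in $O(1)$ of these transforms and moves, so it receives $O(q)$ gates.

The total error is at most $Cne^{-cM}$. This is at most $\varepsilon$ for some power of four $M=O(\log(n/\varepsilon))$, and then $q=O(h)$. The chain has $n+O(h)=O(n)$ bonds. ∎

**Remark 8.** Theorem 1.4 of [12] states that a planar circuit approximating the QFT to diamond-norm error $\varepsilon\le\varepsilon_0$, for fixed $\varepsilon_0<2$, needs $\Omega(n\min\{n,\log\log(n/\varepsilon)\})$ two-qubit operations. This includes circuits on a line with any number of product ancillas, measurements and feedforward. Error $\varepsilon$ in our sense implies diamond-norm error at most $2\varepsilon$. Hence the nearest-neighbor gate complexity of $U_n$ is
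$$\Theta\big(n\min\{n,\log\log(n/\varepsilon)\}\big),$$
and measurements and additional ancillas save at most a constant factor.

## 6 Removing the ancillas

Without ancillas we cannot prepare $|G\rangle$. We can only borrow data qubits, which are in an unknown state and must be returned unchanged.

Our plan is to produce a twiddle as the commutator of two displacements of a borrowed register, as in the geometric phase gates of [19]. In a finite register this works only away from the edges of phase space, so we divide phase space with a smooth partition of unity. The partition requires just one bump function, and on its support most bits of the register are known. Those bits can serve as workspace. They are *conditionally clean* in the sense of [20].

### 6.1 Displacements of a finite register

The borrowed register has $r$ qubits, where $r/q\ge2$ is an absolute integer constant chosen below. Put $L=2^{r/2}$ and
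$$\Omega=\{k/L:\ k\in\mathbb Z,\ -L^2/2\le k<L^2/2\}.$$
Let $\hat z$ be multiplication by $z\in\Omega$. Let $\Phi_{pz}=L^{-1}e^{-2\pi ipz}$, which is the $r$-qubit discrete Fourier transform, and let $\hat p=\Phi^\dagger\hat z\Phi$. For $x,y\in[0,1]$, define
$$D_x=e^{-2\pi ix\hat z},\qquad T_y=e^{-2\pi iy\hat p},\qquad K_{x,y}=D_x^\dagger T_y^\dagger D_xT_y.$$

Call a function on $\Omega$ an ***interior window*** if, up to negligible error, it is a linear combination of $M^{O(1)}$ functions $e^{-(z-u)^2}$ with bounded coefficients and $|u|\le L/2-\sqrt M$.

**Lemma 9.** *For interior windows $\phi,\phi'$, uniformly over $x,y\in[0,1]$,*
$$K_{x,y}\,\phi(\hat z)\phi'(\hat p)\approx e^{-2\pi ixy}\,\phi(\hat z)\phi'(\hat p).$$

*Proof.* First consider a packet $f_{u,v}(z)=e^{-(1+\pi^2)(z-u)^2+2\pi ivz}$. Its continuous Fourier transform is a modulated Gaussian of constant width centered at $v$. By Poisson summation, $\Phi$ maps the samples of the $L$-periodization of a packet to those of the $L$-periodization of its Fourier transform. If $|u|,|v|\le L/2-\sqrt M/4$, both periodizations have a negligible effect on $\Omega$.

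If $|u|,|v|\le L/2-\sqrt M/2$, this observation applies to $f=f_{u,v}$, to $D_xf$, and to their translates by $y$. Thus $T_y$ translates both $f$ and $D_xf$ by $y$, with negligible error. Consequently $D_xT_yf\approx e^{-2\pi ixy}T_yD_xf$, that is,
$$K_{x,y}f\approx e^{-2\pi ixy}f.\tag{6.1}$$

It suffices to prove the lemma for $\phi=e^{-(z-u)^2}$ and $\phi'=e^{-(z-v)^2}$, with $|u|,|v|\le L/2-\sqrt M$. Since $|\Omega|=M^{O(1)}$, we may work column by column. Poisson summation gives
$$\langle z|\phi(\hat z)\phi'(\hat p)|z'\rangle\approx\frac{\sqrt\pi}{L}\sum_{z''\in z'+L\mathbb Z}e^{-(z-u)^2-\pi^2(z-z'')^2+2\pi iv(z-z'')}.$$
As a function of $z$, each summand is a multiple of a packet $f_{u',v}$ with $u'$ between $u$ and $z''$. The multiplier has modulus $\exp(-\frac{\pi^2}{1+\pi^2}(u-z'')^2)$. The terms with $|u-z''|>\sqrt M/2$ have negligible sum. At most one term remains, and (6.1) applies to it. ∎

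Now put $\gamma_u(z)=(\pi M)^{-1/2}e^{-(z-u)^2}$ for $u\in\mathbb Z/\sqrt M$. Poisson summation gives $\sum_u\gamma_u\approx1$ uniformly. On $\Omega$, define
$$\phi_0=\sum_{-\sqrt M\le u<\sqrt M}\gamma_u,\qquad\phi_1=1-\phi_0.$$
The function $\phi_0$ is an interior window. So is the cyclic translate of $\phi_1$ by $L/2$. Indeed, after we discard Gaussians centered at distance at least $\sqrt M$ from the point of evaluation, this translate agrees up to negligible error with the sum of $\gamma_u$ over $-L/2+\sqrt M\le u<L/2-\sqrt M$.

Let $X$ flip the sign bit of the register, and let $Z$ be the Pauli $Z$ on its least significant bit. Then $\Phi X=Z\Phi$ and $\Phi Z=X\Phi$. Conjugation by $X$ therefore translates $\hat z$ cyclically by $L/2$ and fixes $\hat p$. Conjugation by $Z$ translates $\hat p$ and fixes $\hat z$.

It follows that $X^aZ^b\phi_a(\hat z)\phi_b(\hat p)$ has the form $\phi(\hat z)\phi'(\hat p)X^aZ^b$, with $\phi,\phi'$ interior windows. Lemma 9 yields
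$$\sum_{a,b\in\{0,1\}}X^aZ^b\,K_{x,y}\,X^aZ^b\,\phi_a(\hat z)\phi_b(\hat p)\approx e^{-2\pi ixy}I.\tag{6.2}$$
This holds on the entire state space of the borrowed register.

### 6.2 The circuit

**Lemma 10.** *For a suitable constant $r/q$, an operator $B\approx\phi_0(\hat z)$ can be encoded with factor $O(1)$, using $O(q)$ passes and only $O(1)$ ancillas.*

*Proof.* Outside $[-2\sqrt M,2\sqrt M)$ the function $\phi_0$ is negligible, and there we take $B=0$. A point $z$ lies in this interval exactly when its highest $(r-q)/2-2$ bits all equal the next bit. After a pass of CNOTs, undone at the end, the condition is that these high bits are zero.

On the interval, write $z=(j+\theta)/\sqrt M$. Here $j$ is a signed integer of $q+2$ bits, and $\theta\in[0,1)$ consists of the lowest $(r-q)/2$ bits. Let $g_k$ be the amplitudes of $|g\rangle$, so that $g_k^2=e^{-k^2/M}/(\sqrt{\pi M}\,\Theta(0))$. Substitute $u=(j-k)/\sqrt M$ in the definition of $\phi_0$ and discard the Gaussian tail. This gives
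$$\phi_0(z)\approx B(z):=\sum_{-M/2\le k<M/2}g_k^2\;e^{-(2k\theta+\theta^2)/M}\;\mathbf 1[-M\le j-k<M].$$

To encode this expression, prepare $|g\rangle$, encode the exponential and the indicator, and apply the inverse preparation. The indicator requires a subtraction on $O(q)$ bits, which is then uncomputed.

The exponent has $\nu\le1$, because only the sign bit of $k$ gives positive coefficients. Divide its bits into $O(1)$ groups of at most $q$. Assign each monomial to a pair of groups containing its bits, and apply Lemma 4 to each pair in turn, sharing the ancillas.

Altogether this uses $O(1)$ flags and at most $c_0q$ other ancillas, where $c_0$ is an integer that does not depend on $r/q$. Take $r=(2c_0+2)q$. There are then at least $c_0q$ high bits, and we use them in place of those ancillas.

Before and after the circuit, record a zero test of the high bits on a fresh flag. With all flags projected onto zero, the resulting operator vanishes outside the interval. On the interval it is $e^{-\nu}B(z)$. ∎

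**Proposition 11.** *A twiddle on an interval of any length can be implemented with negligible error by $O(q)$ passes over that interval, without ancillas.*

*Proof.* Let $x,y\in[0,1]$ be linear functions of data bits outside the borrowed register. To apply $D_x$, carry each of the $r$ register bits past the bits of $x$, applying controlled phases. Hence $K_{x,y}$ takes $O(q)$ passes.

By Lemma 10, the left side of (6.2) can be encoded up to negligible error with factor $O(1)$ and $O(1)$ ancillas. Lemma 1 then gives a circuit $W$ of $O(q)$ passes with
$$W\Pi\approx e^{-2\pi ixy}\,\Pi,\tag{6.3}$$
where $\Pi$ projects an absolute constant number $c_1$ of qubits onto zero.

Next we allow these $c_1$ qubits to be borrowed as well, using a toggling argument of the kind found in [13]. Since $W$ is unitary, (6.3) implies $W^\dagger\Pi\approx e^{2\pi ixy}\Pi$, and hence $W\Pi\approx\Pi W$. Take one more qubit $f$. Let $W_0$ apply $W$ when $f=0$, and let $S$ flip $f$ on the range of $\Pi$.

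Up to negligible error, $SW_0^\dagger SW_0$ is the identity on the kernel of $\Pi$, and it is $e^{-2\pi i(-1)^fxy}$ on the range of $\Pi$. Multiply together its $2^{c_1}$ conjugates by bit flips of the $c_1$ qubits. The product approximates
$$e^{-2\pi i(-1)^fxy}\tag{6.4}$$
on the whole space.

Finally, consider the twiddle $e^{-2\pi ix_{>m}y}$ with $y=y_{\le m}$. If $x_{>m}$ has at most $r+c_1+1$ bits, apply it directly. Otherwise apply directly the phases of its first $r+c_1$ bits, in $O(q)$ passes. These qubits are now free to be borrowed.

Call the next bit $f$. The remaining part of $x_{>m}$ has the form
$$\beta_0f+\sum_{k\ge1}\beta_kd_k=(-1)^fx+f\sum_{k\ge0}\beta_k,\qquad x:=\sum_{k\ge1}\beta_k(d_k\oplus f)\in[0,1].$$
The phase from the first term is (6.4), conjugated by CNOTs from $f$ to the $d_k$. The phase from the second term takes $O(1)$ passes. ∎

**Theorem 12.** *With $n,\varepsilon,h$ as in Theorem 7, there is a nearest-neighbor circuit $W$ on exactly $n$ qubits with $\|W-U_n\|\le\varepsilon$ and $O(h^2)$ gates on each bond. In particular, $W$ has $O(nh^2)$ gates and is an exactly unitary MPO of bond dimension $2^{O(h^2)}$.*

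*Proof.* Take the truncation of width $M$, and halve each block transform repeatedly using (2.1), as in [4]. This leaves $n$ Hadamard gates and $n-1$ twiddles. Each bond lies in the intervals of at most $q+2$ twiddles.

By Proposition 11, each bond receives $O(q^2)$ gates, and the total error is at most $Cne^{-cM}$. Choose $M$ as in Theorem 7. Each gate on a bond multiplies the rank across that bond by at most four, which gives the last assertion. ∎

## 7 Comparison with the approximate QFT

The AQFT reaches error $\varepsilon$ with bond dimension $O(n/\varepsilon)$. Theorem 12 shows that unitarity does not force such a large value.

The AQFT has a second special property: up to normalization, its entries are roots of unity whose orders are powers of two. We show that this property alone forces the dependence on $\varepsilon$. The proof uses Galois conjugation, which is applied to exact circuits in [12]. As in [1], the $m$-th unfolding matrix has rows indexed by $(\sigma_{1:m},\tau_{1:m})$ and columns indexed by the remaining bits.

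**Proposition 13.** *Suppose that $\|W-U_n\|\le\varepsilon$ and that every entry of $2^{n/2}W$ is a root of unity whose order is a power of two. Then the $m$-th unfolding matrix of $W$ has rank $\chi=\Omega(\min\{1/\varepsilon,2^m,2^{n-m}\})$.*

*Proof.* We may assume that $\min\{1/(4\varepsilon),2^m,2^{n-m}\}\ge2$. Let $R$ be the largest power of two not exceeding this minimum. Raise each entry of the unfoldings of $2^{n/2}W$ and $2^{n/2}U_n$ to the power $R+1$, obtaining $\tilde T$ and $T$.

Since $R+1$ is odd, $\tilde T$ is a Galois conjugate of the first unfolding, and it has rank $\chi$. Moreover,
$$\|T\|_F=2^n,\qquad\|\tilde T-T\|_F\le(R+1)\varepsilon2^n\le2^{n-1}.$$
Projecting $T$ onto the column space of $\tilde T$ shows that $\chi\|T\|^2\ge\frac34\,4^n$.

Partition $T$ into $4^n/R^2$ submatrices by fixing all bits except the leading $\log_2R$ bits of $x_{>m}$ and of $y_{\le m}$. By (2.1), each submatrix agrees, up to phases on its rows and columns, with
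$$\left(e^{-2\pi ijk/R}\,e^{-2\pi i(j/R)(k/R)}\right)_{0\le j,k<R}.$$
The first factor alone is a matrix of norm $\sqrt R$. Expanding the second factor in a power series bounds the norm of the submatrix by $e^{2\pi}\sqrt R$. Summing squared norms over the submatrices gives $\|T\|^2\le e^{4\pi}4^n/R$. Hence $\chi\ge\frac34e^{-4\pi}R$. ∎

At error $\varepsilon\le1/n$, an ancilla-free nearest-neighbor circuit with such entries therefore needs $\Omega(n\log n)$ gates, however its phases are chosen. At error $1/n$, Theorem 12 needs only $O(n(\log\log n)^2)$.

We leave open whether the optimal count of Theorem 7 can be reached without ancillas, and whether it can be reached on a line with a fixed finite gate set at inverse-polynomial error.

## References

[1] J. Chen and M. Lindsey. Direct interpolative construction of the discrete Fourier transform as a matrix product operator. arXiv:2404.03182.

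[2] J. Chen, E. M. Stoudenmire and S. R. White. Quantum Fourier transform has small entanglement. *PRX Quantum* 4, 040318 (2023).

[3] D. Coppersmith. An approximate Fourier transform useful in quantum factoring. arXiv:quant-ph/0201067.

[4] R. Cleve and J. Watrous. Fast parallel circuits for the quantum Fourier transform. *FOCS* (2000).

[5] C. Kayal, R. Mittal, M. Paraashar and N. Saurabh. Improved exact and approximate quantum Fourier transforms from multiplication. arXiv:2611.06341.

[6] A. A. Mele, J. Eisert and L. Bittel. Approximate quantum Fourier transform with linear gate complexity. arXiv:2612.35432.

[7] A. G. Fowler, S. J. Devitt and L. C. L. Hollenberg. Implementation of Shor's algorithm on a linear nearest neighbour qubit array. *Quantum Inf. Comput.* 4, 237 (2004).

[8] E. Bäumer, D. Sutter and S. Woerner. Approximate quantum Fourier transform in logarithmic depth on a line. arXiv:2504.20832.

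[9] G. D. Kahanamoku-Meyer, J. Blue, T. Bergamaschi, C. Gidney and I. L. Chuang. A log-depth in-place quantum Fourier transform that rarely needs ancillas. arXiv:2505.00701.

[10] M. Nibbi and C. B. Mendl. Block encoding of matrix product operators. arXiv:2312.08861.

[11] G. Styliaris, R. Trivedi and J. I. Cirac. Quantum circuits for matrix-product unitaries. arXiv:2508.08160.

[12] Z. Dong and X. Fan. Conditional and unconditional superlinear gate lower bounds for the quantum Fourier transform. arXiv:2612.20597.

[13] A. Barenco et al. Elementary gates for quantum computation. *Phys. Rev. A* 52, 3457 (1995).

[14] A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. *STOC* (2019).

[15] D. W. Berry, A. M. Childs, R. Cleve, R. Kothari and R. D. Somma. Simulating Hamiltonian dynamics with a truncated Taylor series. *Phys. Rev. Lett.* 114, 090502 (2015).

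[16] V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. *Comm. Pure Appl. Math.* 14, 187 (1961).

[17] P. Kuklinski, B. Rempfer, K. Obenland and J. Elenewski. A simpler Gaussian state-preparation. arXiv:2508.03987.

[18] G. H. Low and N. Wiebe. Hamiltonian simulation in the interaction picture. arXiv:1805.00675.

[19] A. Sørensen and K. Mølmer. Entanglement and quantum computation with ions in thermal motion. *Phys. Rev. A* 62, 022311 (2000).

[20] T. Khattar and C. Gidney. Rise of conditionally clean ancillae for efficient quantum circuit constructions. arXiv:2407.17966.
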